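# A short convergence proof for the stochastic quasigradient algorithm with variable metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Uryas'ev's theorem on the almost sure convergence of the stochastic quasigradient algorithm with variable metric. The objective function is convex and may be nonsmooth. The quasigradients are bounded and conditionally unbiased given the past, and the algorithm restarts outside a sufficiently large compact set. The stepsize conditions are those of the original theorem, except that the matrix stepsizes need only be bounded instead of square summable. The proof derives one recursive inequality for the distance to the optimal set. Its only probabilistic tool is the convergence of $L^2$-bounded martingales.

## 1. Introduction

Stochastic quasigradient algorithms [4] minimize a function using only statistical estimates of its generalized gradients. To speed them up on ill-conditioned problems, Uryas'ev [8] multiplied the estimate by a matrix, which is itself adjusted by stochastic quasigradient steps. Deterministic versions were studied in [7]. For smooth functions, matrix stepsizes learned in a similar way are now analysed under the name of hypergradient descent [1,9].

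The main result of [8], theorem 2, is the almost sure convergence of this algorithm for convex, possibly nonsmooth, functions, under bounded quasigradients and suitable stepsize and restart conditions. Its proof first establishes a general criterion with five conditions on random subsequences. It then verifies the criterion by three lemmas that follow the trajectory over windows of iterations, and treats limit points on the boundary of the restart set separately. We know of no other proof in the literature.

This paper replaces that argument by a single inequality, valid along the whole trajectory. No subsequences, windows or boundary points have to be considered. The proof also shows that restarts are finite in number and that two hypotheses of [8] can be relaxed.

Several ingredients are borrowed. The Lyapunov function, identity (3) below, the use of martingale series, and the observation that a restart decreases the Lyapunov function all occur in [8]. Estimating a cycle of subgradient steps as one step is standard for incremental methods (see Nedić and Bertsekas [6]). Theorem 1 below is a variant of the lemma on numerical sequences used by Derman and Sacks [2]; for non-summable errors in the supermartingale setting, see [5]. Our contribution is the direct derivation of the inequality, in particular the treatment of restarts and of the random factor in the stepsize.

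## 2. Basic idea of the proof

Consider the problem

$$f(x)\to\min_{x\in\mathbb R^n}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the set $X^*$ of minimizers is nonempty. Subtracting a constant, we assume throughout that $\min f=0$. Let $d(x,X^*)$ be the distance from $x$ to $X^*$, and put $W(x)=d^2(x,X^*)$.

Iteration $s$ starts from a point $x^s$, a quasigradient $\xi^s$, a stepsize $\rho_s$ and a matrix $H_0^s$. It computes

$$x_l^s=x^s-\rho_sH_l^s\xi^s,\qquad H_{l+1}^s=H_l^s+\lambda_{sl}\,\xi_l^s(\xi^s)^{\mathrm T},\qquad l=0,1,\dots, \tag{2}$$

where $\xi_l^s$ is a quasigradient drawn at $x_l^s$. Subtracting two consecutive points eliminates the matrix:

$$x_{l+1}^s=x_l^s-\gamma_{sl}\,\xi_l^s,\qquad \gamma_{sl}=\rho_s\lambda_{sl}\|\xi^s\|^2. \tag{3}$$

The iteration ends when the sum of the numbers $\rho_s\lambda_{sl}$ reaches a given level $\varepsilon_s$. It therefore acts like one quasigradient step with stepsize at least $\varepsilon_s\|\xi^s\|^2$, and up to small errors $W$ decreases by at least $2\varepsilon_s\|\xi^s\|^2f(x^s)$.

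Two difficulties remain. First, $\|\xi^s\|^2$ may vanish far from $X^*$. The tangent inequality for $\|\cdot\|^2$ bounds it below by the squared norm of a true subgradient plus a martingale difference. Second, after a restart $\xi^s$ is an old vector, to which this argument does not apply. But a restart decreases $W$ by a fixed amount, which outweighs any term of order $\varepsilon_s$.

## 3. Description of the algorithm and sufficient conditions for convergence

A set $X\supset X^*$ and deterministic positive sequences $\{\varepsilon_s\}$, $\{\lambda_{sl}\}$ are given. The following is algorithm 1 of [8], with the names $y^{s+1}$, $\zeta^{s+1}$ added for the last point and the last quasigradient of iteration $s$.

**ALGORITHM 1**

**Step 1** Take a point $x^0$ and a stochastic quasigradient $\xi^0$ at $x^0$. Put $H_0^0=I$, $s=0$.

**Step 2** Choose $\rho_s>0$. Let $i(s)$ be the least $i\ge1$ with $\rho_s\sum_{l=0}^{i-1}\lambda_{sl}\ge\varepsilon_s$.

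**Step 3** For $l=0,\dots,i(s)$ in turn, compute $x_l^s$, draw $\xi_l^s$ and compute $H_{l+1}^s$, according to (2).

**Step 4** Put $y^{s+1}=x_{i(s)}^s$, $\zeta^{s+1}=\xi_{i(s)}^s$, $H_0^{s+1}=H_{i(s)+1}^s$.

**Step 5** If $y^{s+1}\in X$, put $(x^{s+1},\xi^{s+1})=(y^{s+1},\zeta^{s+1})$. Otherwise *restart*: put $(x^{s+1},\xi^{s+1})=(x^0,\xi^0)$.

**Step 6** Increase $s$ by one and go to step 2.

The stepsize $\rho_s$ is a measurable function of $x^0$, $\xi^0$ and the points and quasigradients of the earlier iterations. By the *past* of $\xi_l^s$ we mean the $\sigma$-field generated by everything computed before $\xi_l^s$ is drawn. That $\xi_l^s$ is a stochastic quasigradient means

$$g_l^s\overset{\rm def}{=}E(\xi_l^s\mid\text{past of }\xi_l^s)\in\partial f(x_l^s)\quad\text{a.s.} \tag{4}$$

Our sufficient conditions concern numerical sequences only. Write $a_s\preceq b_s$ if, for all large $s$,

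$$a_s\le b_s+o(\varepsilon_s)+\mu_s,$$

where the series $\sum_s\mu_s$ converges, not necessarily absolutely. This relation is transitive.

**THEOREM 1**

Let $\varepsilon_s>0$, $\varepsilon_s\to0$ and $\sum_s\varepsilon_s=\infty$. Let the nonnegative numbers $w_s$, $\varphi_s$ satisfy two conditions:

**S1** $\;w_{s+1}\preceq w_s-\varepsilon_s\varphi_s$.

**S2** For each $\delta>0$ there is $c>0$ such that $\varphi_s\ge c$ whenever $w_s\ge\delta$.

Then $w_s\to0$.

*Proof*

With $\mu_s$ from S1, put $u_s=w_s+\sum_{t\ge s}\mu_t$. Then $u_s-w_s\to0$ and $u_{s+1}\le u_s-\varepsilon_s\varphi_s+o(\varepsilon_s)$. Fix $\delta>0$. By S2 applied to $\delta/2$, there is $c>0$ such that for all large $s$

$$u_s\ge\delta\ \Rightarrow\ u_{s+1}\le u_s-c\varepsilon_s,\qquad\qquad u_s<\delta\ \Rightarrow\ u_{s+1}<2\delta .$$

Since $u_s$ is bounded below and $\sum_s\varepsilon_s=\infty$, the first implication forces $u_s<\delta$ for some large $s$. From then on, the two implications keep $u_s$ below $2\delta$. Hence $\limsup w_s\le2\delta$ for every $\delta>0$. □

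## 4. Convergence of the algorithm

**THEOREM 2**

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $X$ be a compact set with $\varnothing\ne X^*\subset X$ and

$$C_1\overset{\rm def}{=}\inf_{x\notin X}d(x,X^*)>d(x^0,X^*). \tag{5}$$

Suppose that (4) holds and that, for some constants $C_2$, $C_3$, almost surely

$$\|\xi^0\|\le C_2,\qquad\|\xi_l^s\|\le C_2\quad(s\ge0,\ 0\le l\le i(s)), \tag{6}$$

$$\varepsilon_s>0,\qquad\sum_s\varepsilon_s=\infty,\qquad\sum_s\varepsilon_s^2<\infty, \tag{7}$$

$$\rho_s>0,\qquad\sum_s\rho_s^2<\infty,\qquad\rho_s\|H_0^s\xi^s\|\,\varepsilon_s^{-1}\to0, \tag{8}$$

$$0<\lambda_{sl}\le C_3,\qquad\sum_{l=0}^\infty\lambda_{sl}=\infty\quad(s\ge0). \tag{9}$$

Then almost surely algorithm 1 restarts only finitely often and $d(x^s,X^*)\to0$. In particular, almost surely every accumulation point of $\{x^s\}$ lies in $X^*$.

This contains theorem 2 of [8]. There $X$ is also convex, and $\sum_l\lambda_{sl}^2\le\Lambda$ is assumed, which gives the bound in (9) with $C_3=\sqrt\Lambda$. The remark after the proof explains how we read three details of the printed hypotheses.

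*Proof*

By (9), every $i(s)$ is finite. All the probability we need is in the following standard fact.

**LEMMA 1**

Let each random vector $c_l^s$, $0\le l\le i(s)$, be determined by the past of $\xi_l^s$, and let $\sum_{s,l}\|c_l^s\|^2<\infty$ a.s. Then the series $\sum_s\sum_{l=0}^{i(s)}\langle c_l^s,\xi_l^s-g_l^s\rangle$ converges a.s.

*Proof*

Number the terms as $\langle c_k,\eta_k\rangle$, $k=1,2,\dots$, in the order in which the quasigradients are drawn. By (4) and (6), the $\eta_k$ are martingale differences with $\|\eta_k\|\le2C_2$, and the $c_k$ are predictable. Fix $N$, and replace $c_k$ by zero whenever $\sum_{j\le k}\|c_j\|^2>N$. The partial sums then form a martingale with second moments at most $4C_2^2N$, and an $L^2$-bounded martingale converges a.s. [3]. On the event $\sum_k\|c_k\|^2\le N$ no term was changed. Let $N\to\infty$. □

From here on, all relations hold almost surely. The constants in $O(\cdot)$ may depend on the trajectory, but not on $s$ or $l$, and $\sum_l$ stands for $\sum_{l=0}^{i(s)-1}$.

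*Size of one iteration.* Put $r_s=\varepsilon_s+\rho_s$. Then $\sum_sr_s^2<\infty$, so terms $O(r_s^2)$ can be dropped under $\preceq$. Step 2 gives $\varepsilon_s\le\rho_s\sum_l\lambda_{sl}\le\varepsilon_s+C_3\rho_s$, and (8) gives $x_0^s-x^s=o(\varepsilon_s)$. By (3) and (6),

$$\varepsilon_s\|\xi^s\|^2\le\sum_l\gamma_{sl}=O(r_s),\qquad x_l^s-x^s=O(r_s)\quad(0\le l\le i(s)). \tag{10}$$

Condition (5) implies $x^0\in X$, so $x^s\in X$ for all $s$. By (10), all points of the trajectory lie in a compact set $K$, which may depend on the trajectory. The convex function $f$ is Lipschitz on $K$.

*Descent.* Let $z^s$ be the point of $X^*$ nearest to $x^s$, and put $v^s=x^s-z^s$. These vectors are bounded. Since $y^{s+1}-x^s=o(\varepsilon_s)-\sum_l\gamma_{sl}\xi_l^s$,

$$\begin{aligned}
W(y^{s+1})\le\|y^{s+1}-z^s\|^2&=W(x^s)+2\langle v^s,y^{s+1}-x^s\rangle+O(r_s^2)\\
&\preceq W(x^s)-2\sum_l\gamma_{sl}\langle v^s,\xi_l^s\rangle\\
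&\preceq W(x^s)-2\sum_l\gamma_{sl}\langle v^s,g_l^s\rangle .
\end{aligned}$$

The last line is lemma 1 with $c_l^s=\gamma_{sl}v^s$ for $l<i(s)$ and $c_{i(s)}^s=0$. These vectors are known at the start of iteration $s$, and $\sum_l\|c_l^s\|^2=O(r_s^2)$ by (10). The subgradient inequality and (10) give

$$\langle v^s,g_l^s\rangle=\langle x_l^s-z^s,g_l^s\rangle+O(r_s)\ge f(x_l^s)+O(r_s)=f(x^s)+O(r_s).$$

Using (10) once more, together with $f\ge0$, we obtain

$$W(y^{s+1})\preceq W(x^s)-2\varepsilon_s\|\xi^s\|^2f(x^s). \tag{11}$$

*Restarts.* If $y^s\in X$, then $(x^s,\xi^s)=(y^s,\zeta^s)$. If $y^s\notin X$, then (5) gives $W(y^s)-W(x^s)\ge C_1^2-W(x^0)>0$, and for large $s$ this fixed gap exceeds $2\varepsilon_s\|\zeta^s\|^2f(y^s)=O(\varepsilon_s)$. In both cases, for large $s$, the right side of (11) does not decrease when $(x^s,\xi^s)$ is replaced by $(y^s,\zeta^s)$. Thus

$$W(y^{s+1})\preceq W(y^s)-2\varepsilon_s\|\zeta^s\|^2f(y^s). \tag{12}$$

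*The random factor.* For $s\ge1$, let $g^s=g_{i(s-1)}^{s-1}\in\partial f(y^s)$ be the conditional mean of $\zeta^s$. We have

$$\|\zeta^s\|^2\ge\|g^s\|^2+2\langle g^s,\zeta^s-g^s\rangle .$$

The vector $\varepsilon_sf(y^s)g^s$ is determined by the past of $\zeta^s$ and is $O(\varepsilon_s)$. By lemma 1, with all other coefficients zero, the series $\sum_s\varepsilon_sf(y^s)\langle g^s,\zeta^s-g^s\rangle$ converges. So (12) yields

$$W(y^{s+1})\preceq W(y^s)-2\varepsilon_s\|g^s\|^2f(y^s). \tag{13}$$

*Conclusion.* Inequality (13) is condition S1 for $w_s=W(y^s)$ and $\varphi_s=2\|g^s\|^2f(y^s)$. The subgradient inequality gives $f(y^s)\le\|g^s\|\,d(y^s,X^*)$, so $\varphi_s\ge2f^3(y^s)/W(y^s)$ whenever $w_s>0$. The function $f^3/W$ is continuous and positive on the compact set $K\cap\{W\ge\delta\}$, which proves S2.

By theorem 1, $W(y^s)\to0$. For large $s$ we therefore have $W(y^s)<C_1^2$, so $y^s\in X$ and $x^s=y^s$. Both assertions follow. □

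**REMARK**

Three hypotheses are stated above in the form in which the proof in [8] uses them, rather than as printed there. Its condition (16) reads $\sum\rho_s^2\le\infty$, but finiteness is used in its formula (42). Its condition (10) omits the index $0$, but the bound on $\xi_0^s$ is used in (22) and (27). Its quasigradients are defined by conditioning on the current point, but the martingale arguments for (39) and (41) require conditioning on the past.

The first is a plain misprint. The other two readings cost no generality, because the theorem is false without them. To see this, take

$$f(x)=|x|,\quad X=[-2,2],\quad x^0=\xi^0=1,\quad \varepsilon_s=\frac1{s+2},\quad\lambda_{sl}=\frac1{l+1},\quad\rho_s=\frac{2^{-s}\varepsilon_s}{\max\{1,|H_0^s\xi^s|\}},$$

and let $\xi_l^s=\operatorname{sign}x_l^s$ unless stated otherwise.

(a) *No bound on $\xi_0^s$.* Let $\xi_0^s=-\sum_{l=1}^{i(s)}\lambda_{sl}$ with conditional probability $1-2^{-s-2}$. Otherwise let it take the value that makes its conditional mean $\operatorname{sign}x_0^s$. With probability at least $1/2$ the second case never occurs. Then, by induction, $H_0^s=\xi^s=1$ and $x^s-\rho_s\le x^{s+1}\le x^s$. Hence $x^s\ge1-\sum_t\rho_t>0$ for all $s$.

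(b) *Conditioning on the current point only.* Here $i(0)=1$. Add independent symmetric errors $\pm2$ to $\xi_0^0$ and $\pm1$ to $\xi_1^0$. The event $\{\xi_0^0=-1,\ \xi_1^0=0\}$ has probability $1/4$, and on it $x^1=1$ and $H_0^1=\xi^1=0$. On this event put $\xi_l^s=1+(-1)^s\sigma$ for $s\ge1$, where $\sigma$ is one independent random sign. Then $\xi_l^s\xi^s=0$, so the matrix stays zero and all later points equal $1$. Nevertheless $E(\xi_l^s\mid x_l^s)\in\partial f(x_l^s)$ throughout.
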